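# The Optimal Rank Exponent for Least-Squares Reduced-Order Modeling via Transport Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-order models based on transport signatures project an optimal transport potential onto an $r$-dimensional space and then push a reference density forward. We determine the worst-case rank exponent of this procedure for $W_2$-Lipschitz families with $d$ parameters on a cube of dimension $D\ge2$. Let $\beta=\min\{3d/2,D\}$. We construct a single family on which least-squares projection has mean-squared $W_2$ error at least $c\,r^{-1/\beta-\varepsilon}$, for every continuous positive reference, every basis and every $\varepsilon>0$. If the reference is also log-concave, maximal-volume snapshots attain $O(r^{-1/\beta})$ on every Lipschitz family. For curves, the worst-case root-mean-square error is thus $r^{-1/3+o(1)}$, which decays more slowly than the classical Kolmogorov barrier $r^{-1/2}$. The lower bound extends to uniformly Lipschitz decoders and, with an explicit trade-off, to any number of local references from a compact class.

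## 1 Introduction

Linear reduced-order models converge slowly on moving discontinuities. The translates of a step function, for instance, have Kolmogorov widths of order $r^{-1/2}$ in $L^2$ [2]. Optimal transport offers a remedy, since it turns a translation into a linear variation of the transport map. In one space dimension this representation is isometric, and improved width estimates are known for several conservative equations [3, 4]. In higher dimensions it is locally accurate on suitably regular families [5].

Yu, Hu, Li, Tong, Yang and Shen [1] built a reduced-order model on this idea. They encode each distribution $\rho(\mu)$ by a transport signature $\mathbf\Psi(\mu)$, select $r$ signatures by a maximal-volume rule, and fit coefficients by least squares. The rank-dependent term in their mean-squared $W_2$ bound is a multiple of $(r+1)^2\sigma_{r+1}^2(\mathbf\Psi)$. Their hypotheses concern the signatures, which must be Lipschitz and satisfy a postulated skeleton estimate. This leaves open what rate follows from regularity of the distributions themselves. It also leaves open how much can be gained from the adaptive or local references that they propose as future work.

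In this paper, we study these questions for families that are Lipschitz in $W_2$. With $d$ parameters and $D\ge2$ space dimensions, the governing quantity is
$$\beta:=\min\{3d/2,\;D\}.$$
We construct one family on which any least-squares model with $k$ local references and total rank $r$ has mean-squared error at least
$$c\,(kr)^{-\varepsilon}\min\big\{k^{-2/d},\;k^{-2/(3d)}r^{-1/\beta}\big\}.$$
The references may be chosen freely in a compact class of continuous positive densities, and the pushforward may be replaced by any uniformly Lipschitz decoder. For a single log-concave reference we prove the matching upper bound $O(r^{-1/\beta})$. When $3d\le2D$, such a model can need rank $e^{-3d+o(1)}$ to reach accuracy $e$, although a lookup table of $O(e^{-d})$ snapshots reaches the same accuracy.

The closest earlier results concern the stability of Brenier maps. Square-root instability appears in [6, 7]. The sharp exponent $1/3$ for uniform references was given by OpenAI [8], and the estimate was proved for log-concave references in [9, 10]. The three-atom example of [8] and the examples of [11] exploit a thin transport cell, and we borrow that mechanism. These examples compare two measures at a time, so they do not bound the rank. Entropy methods for reduced-order models, such as [12], give no algebraic lower bound here, because a Lipschitz family has only polynomial covering numbers. The exponent $1/(2D)$ is familiar from the widths of half-space indicators [13].

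The new ingredient is a hierarchy of nested thin cells. Moving an atom of mass $\delta$ by a distance $\delta$ costs only $\delta^{3/2}$ in $W_2$, yet it can displace an interface of the transport map by $\delta$. We attach a thinner cell to that interface and repeat. The innermost interface then visits about $h^{-\beta}$ positions that are $h$-separated, while the family remains Lipschitz. This use of nested scales is in the spirit of Whitney's construction [14].

Section 2 collects the background, and Section 3 constructs the family. Section 4 states and proves the main theorem. Section 5 derives consequences, and Section 6 discusses limitations.

## 2 Background

Throughout, $d\ge1$, $D\ge2$, $\mathcal M=[0,1]^d$ and $\Omega=[-\frac12,\frac12]^D$. We write $x=(y,z)$ with $y\in Y=[-\frac12,\frac12]^{D-1}$. A *Lipschitz family* is a map $\rho:\mathcal M\to\mathbb P(\Omega)$ with $W_2(\rho(\mu),\rho(\mu'))\le|\mu-\mu'|$. A *reference* is a continuous, strictly positive probability density $\bar\rho$ on $\Omega$.

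### 2.1 Optimal transport

Let $\nu$ be a compactly supported probability measure. By Brenier's theorem, there is a convex function $u$ on $\Omega$, unique up to a constant, with $(\nabla u)_\#\bar\rho=\nu$, and $\nabla u$ is the optimal map. Let $\phi=|x|^2/2-u$, normalized by $\int_\Omega\phi\,dx=0$. Following [1], the *transport signature* of $\nu$ is
$$\psi=(I-\mathcal L)^{1/2}\phi,\qquad \mathcal L=\nabla\cdot(\bar\rho\nabla),$$
with Neumann boundary conditions. The signature of $\rho(\mu)$ is denoted by $\mathbf\Psi(\mu)$.

The operator $(I-\mathcal L)^{1/2}$ maps $H^1(\Omega)$ onto $L^2(\Omega)$, and
$$U:L^2(\Omega)\to L^2(\Omega)\oplus L^2_{\bar\rho}(\Omega;\mathbb R^D),\qquad U\psi=(\phi,\nabla\phi),$$
is an isometry. Hence the *pushforward decoder* $\psi\mapsto(I-\nabla\phi)_\#\bar\rho$ is 1-Lipschitz from $L^2(\Omega)$ to $W_2$. For mean-zero $\phi$, the Poincaré inequality makes $\|\psi\|_{L^2}$ equivalent to $\|\nabla\phi\|_{L^2}$.

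The following result is needed only for the upper bound.

**Theorem A** ([9, Corollary 1.5]; the uniform case is in [8]). *If $\bar\rho$ is a log-concave reference, there is $C$ such that the Brenier maps of all $\nu,\nu'\in\mathbb P(\Omega)$ satisfy $\|\nabla u-\nabla u'\|_{L^2_{\bar\rho}}\le C\,W_2(\nu,\nu')^{1/3}$.*

### 2.2 Skeleton decomposition

Let $\mathcal K$ be a bounded subset of a Hilbert space, with Kolmogorov widths $d_j(\mathcal K)$. We say that $r$ elements of $\mathcal K$ have *$\theta$-maximal volume* if their Gram determinant is positive and at least $\theta^2$ times the supremum over all $r$-tuples. The symmetric skeleton selection of [1] aims at this criterion.

**Theorem B** (Neumayer and Ullrich [15, inequality (2.14)]). *If $r$ elements of $\mathcal K$ have $\theta$-maximal volume, then every element of $\mathcal K$ lies within $2\theta^{-1}d_{\lceil r/2\rceil}(\mathcal K)$ of their span.*

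## 3 A family with nested transport cells

The construction has three stages, none of which involves a reference. In this section, constants depend only on $d$, $D$ and an integer $K\ge3$.

### 3.1 Stage (i): atomic measures

Let $M=2^\ell$, where $\ell\ge\ell_0(K)$ is a large integer. Let $L\ge1$ be a power of two with $L^{4/3}\le M^K$. Set
$$n=2K+dK,\qquad \delta_j=L^{-2/3}M^{-j}\quad(1\le j\le K),\qquad h=L^{-2/3}M^{-K-1}.$$
Then $h\le\min\{L^{-2},M^{-2}\}$. Put $\tau_{2j-1}=\tau_{2j}=\delta_j$, $\tau_i=h$ for $2K<i\le n$, and $\tau_{n+1}=0$.

The measures depend on two groups of variables:
$$\omega=(\omega_j)_{j=1}^K,\quad \omega_j=(\xi_j,\kappa_j)\in[0,1/\ell]^{D-1}\times[0,1/\ell],\qquad v=(v_i)_{2K<i\le n}\in[0,1/\ell]^{dK}.$$
We set $v_i=0$ for the other indices. Define slopes $g_i\in\mathbb R^{D-1}$ by
$$g_{2j-1}=\delta_j(-e_1+\xi_j+\kappa_je_1),\qquad g_{2j}=\delta_j(-e_1-\kappa_je_1),\qquad g_i=-he_1\quad(2K<i\le n),$$
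and put $m_i=\tau_i\big(\frac1{Ki}+v_i\big)$ for $1\le i\le n+1$. For $0\le i\le n$, let
$$a_i=2^{-i}(g_1+\dots+g_i,\;1)\in\mathbb R^D,\qquad q_i=\tfrac12-(m_1+\dots+m_i)+m_{i+1}.$$
Finally, set $a_{n+1}=0$, $q_{-1}=1$ and $q_{n+1}=0$. For $\ell_0$ large, $|a_i|\le1$ and the $q_i$ decrease.

Let $X_{\omega,v}:(0,1)\to\mathbb R^D$ equal $a_i$ on $(q_i,q_{i-1})$, and let $\nu_{\omega,v}$ be its law. For $1\le i\le n$, the atom $a_i$ has mass $2m_i-m_{i+1}$. Thus $\omega$ controls the positions and $v$ controls the masses.

**Lemma 1 (Transport cost).** *We have*
$$\|X_{\omega,v}-X_{\omega',v}\|_{L^2}\le C\sum_j\delta_j^{3/2}|\omega_j-\omega_j'|,\qquad \|X_{\omega,v}-X_{\omega,v'}\|_{L^2}\le C\sqrt h,\tag{1}$$
$$W_2^2(\nu_{\omega,v},\nu_{\omega,v'})\ge4^{-n}h\,|v-v'|_\infty.\tag{2}$$

*Proof.* Changing $\omega_j$ moves only the atoms $a_{2j-1},\dots,a_n$. Their total mass is at most $C\delta_j$, and each moves by at most $C\delta_j|\omega_j-\omega_j'|$. Changing $v$ moves each $q_i$ by at most $Ch$. This proves (1).

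For (2), choose $i$ maximizing $|v_i-v_i'|$. The mass $2m_i-m_{i+1}$ changes by at least $h|v-v'|_\infty$, and distinct atoms are at least $2^{-n}$ apart. ∎

### 3.2 Stage (ii): parametrization of one block

Let $\Gamma=M^{-1}\mathbb Z\cap[0,1/\ell]$, so that $|\Gamma|\ge M/\ell$. We call $\omega$ a *word*, and $v$ a *variant*, if all its entries lie in $\Gamma$. Set
$$B=\big\lfloor\min\{M^{3/2},(M/\ell)^{D/d}\}\big\rfloor.$$
Label the $B^d$ congruent subcubes of $[0,1]^d$ by distinct elements of $\Gamma^D$. Fix a smooth $\mathbb Z^d$-periodic function $\chi$ with values in $[0,1]$. We require that it vanish near $\partial[0,1]^d$ and equal 1 on all of $[0,1]^d$ except a set of measure at most $1/(2K+2)$.

For $s\in[0,1]^d$, let $\omega_j(s)$ be $\chi(B^js)$ times the label of the subcube containing the fractional part of $B^{j-1}s$. The cutoff vanishes near every jump of the label, so $\omega_j$ is $CB^j$-Lipschitz. The set
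$$E=\{s\in[0,1]^d:\chi(B^js)=1\text{ for }0\le j\le K\}$$
has measure at least $1/2$. For $s\in E$, $\omega(s)$ is a word, and it determines the grid cube of side $B^{-K}$ containing $s$. Hence
$$|\{s\in E:\omega(s)=\omega\}|\le B^{-dK}\le C\ell^{DK}M^{-\beta K}\quad\text{for every word }\omega.\tag{3}$$

Now divide a unit cube into $L^d$ congruent *tiles*, and assign distinct variants to them. This is possible because $L^d\le M^{3dK/4}\le|\Gamma|^{dK}$ for large $\ell$. On the tile with variant $v$, in the rescaled coordinate $s\in[0,1]^d$, define
$$X^{\rm block}=X_{0,0}+\chi(s)\big(X_{\omega(s),v}-X_{0,0}\big).$$
By (1), this $L^2$-valued function has Lipschitz constant in $s$ at most
$$C\Big(\sqrt h+\sum_j\delta_j^{3/2}B^j\Big)\le C/L.$$
It equals $X_{0,0}$ near the boundary of each tile. Extended by $X_{0,0}$ outside the unit cube, it is therefore $C$-Lipschitz on $\mathbb R^d$, uniformly in $\ell$ and $L$.

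### 3.3 Stage (iii): assembling the blocks

To each admissible triple $(K,\ell,L)$ assign a cube of side $\lambda=2^{-K}/(4K\ell^3)$. For given $K$ and $\ell$ there are at most $2K\ell$ values of $L$, so the sides sum to less than 1. Place the cubes one after another along an edge of $\mathcal M$. They accumulate at a single point $\mu_*$.

The *core* of a cube is the concentric cube of half the side. Rescale $X^{\rm block}$ so that its unit cube becomes the core. Let $\varphi$ be a $(4/\lambda)$-Lipschitz cutoff with values in $[0,1]$, equal to 1 on the core and 0 outside the cube. Let $Z$ be an independent random vector with a smooth density supported in the unit ball. We define $\rho_*(\mu)$ as the law of
$$\sum_{(K,\ell,L)}\gamma\,\varphi(\mu)\big(X^{\rm block}(\mu)+h^6Z\big)+\frac{\operatorname{dist}(\mu,\text{union of the cores})}{4d}\,Z,\qquad\gamma=c_K\lambda.$$

For $c_K>0$ small enough, this random vector takes values in $\Omega$ and is 1-Lipschitz from $\mathcal M$ to $L^2$. Thus $\rho_*$ is a Lipschitz family. For $\mu\neq\mu_*$ the coefficient of $Z$ is positive, so $\rho_*(\mu)$ has a smooth density. If $\mu_v(s)$ is the point with coordinate $s\in E$ in the tile $v$ of a core, then
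$$\rho_*(\mu_v(s))=\text{law of }\gamma\big(X_{\omega(s),v}+h^6Z\big).\tag{4}$$

## 4 Theoretical Analysis

### 4.1 Assumptions

A *model with $k$ charts and total rank $r$* consists of a measurable partition $\mathcal M_1,\dots,\mathcal M_k$ of $\mathcal M$ and the following data for each $\alpha$:

- a reference $\bar\rho_\alpha$, with associated signatures $\mathbf\Psi_\alpha$;
- an orthogonal projection $P_\alpha$ of $L^2(\Omega)$, where $\sum_\alpha\operatorname{rank}P_\alpha\le r$;
- a decoder $\mathcal D_\alpha$ from the range of $P_\alpha$ to $\mathbb P_2(\mathbb R^D)$.

Its output is
$$\widehat\rho(\mu)=\mathcal D_\alpha\big(P_\alpha\mathbf\Psi_\alpha(\mu)\big),\qquad\mu\in\mathcal M_\alpha.$$
All these data may depend on the family, on $k$ and on $r$. The model of [1] with exact least-squares coefficients is the case of one chart, a space spanned by snapshots, and the pushforward decoder.

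**Assumption 1 (References).** The references lie in a fixed compact subset $\mathcal R$ of $C(\Omega)$ consisting of strictly positive probability densities.

**Assumption 2 (Decoders).** Each decoder is $\Lambda$-Lipschitz from $L^2(\Omega)$ to $W_2$, for a fixed $\Lambda\ge1$.

Any finite set of references satisfies Assumption 1. The pushforward decoder satisfies Assumption 2 with $\Lambda=1$.

Let $\rho_{\min}>0$ be a common lower bound for the densities in $\mathcal R$, and fix $K>4/\rho_{\min}$. From now on, constants may also depend on $\mathcal R$ and $\Lambda$. The lemmas hold for all sufficiently large $\ell$. The symbol $o(\cdot)$ refers to $\ell\to\infty$, uniformly in $L$, $\omega$, $v$ and $\bar\rho\in\mathcal R$.

### 4.2 Main Result

We begin with two lemmas on the transport from $\bar\rho\in\mathcal R$ to $\nu_{\omega,v}$. Define $z_0$ by $\bar\rho\{z<z_0\}=1/2$, and put $\varrho(y)=\bar\rho(y,z_0)$. The point $z_0$ stays away from $\pm\frac12$. If functions $F,F'$ on $Y$ equal $z_0+o(1)$ uniformly, equicontinuity of $\mathcal R$ gives
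$$\bar\rho\{z<F\}-\bar\rho\{z<F'\}=\int_Y(F-F')\varrho\,dy+o(\|F-F'\|_\infty).\tag{5}$$

Let $H(b)=\int_Y(b-y_1)^+\varrho\,dy$. Then $H(-\frac12)=0$, $H(\frac12)>2/K$, and
$$c(b'-b)^2\le H(b')-H(b)\le C(b'-b)\qquad(-\tfrac12\le b\le b'\le\tfrac12).$$
The numbers $b_i=H^{-1}(1/(Ki))$ therefore satisfy $-\frac12<b_n<\dots<b_1<\frac12$, with all gaps at least $c$.

**Lemma 2 (Nested cells).** *There are numbers $f_0=z_0+o(1)$ and $\tilde b_i=b_i+o(1)$ with the following property. Set*
$$w_i(y)=\tau_i\tilde b_i+g_i\cdot y,\qquad f_i=f_0-\sum_{l=1}^iw_l,\qquad F_i=f_0-\sum_{l=1}^iw_l^++w_{i+1}^+,$$
*where $w_{n+1}=0$. Let $u_i=2^{-i}(z-f_i(y))$ for $0\le i\le n$, and $u_{n+1}=0$. Then $u=\max_iu_i$ is the Brenier potential of $\nu_{\omega,v}$, and*
$$\nabla u=\sum_{i=0}^n(a_i-a_{i+1})\mathbf 1_{\{z>F_i\}}\ \text{ a.e.},\qquad \bar\rho\{z<F_i\}=q_i\quad(0\le i\le n).\tag{6}$$

*Proof.* Regard $\vartheta_i=H(\tilde b_i)-1/(Ki)$ as unknowns in a small fixed box $[-\eta,\eta]^n$. Since $w_i=\tau_i(\tilde b_i-y_1+o(1))$ and the $b_i$ are separated, we have $w_{i+1}^+\le w_i^+$. In particular,
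$$F_{i-1}-F_i=2w_i^+-w_{i+1}^+\ge0.$$

Fix $y$, and let $w_1(y),\dots,w_p(y)$ be the positive values among the $w_i(y)$. For $p<i\le n$ we have $f_i\ge f_p$, so $u_i\le\max\{0,u_p\}$. For $1\le i\le p$, the inequality $u_i\ge u_{i-1}$ is equivalent to $z\le f_{i-1}+w_i=F_{i-1}$. Also, $u_p\ge0$ is equivalent to $z\ge f_p=F_p=\dots=F_n$. Since $\nabla u_i=a_i$, the first formula in (6) follows for any $f_0$.

It remains to match the masses. The equation $\bar\rho\{z<F_0\}=q_0$ determines $f_0=z_0+o(1)$ as a continuous function of $\vartheta$. The other equations are
$$\tau_i^{-1}\big(\bar\rho\{F_i<z<F_{i-1}\}-2m_i+m_{i+1}\big)=0,\qquad1\le i\le n.$$
By (5), the left side equals $2\vartheta_i-(\tau_{i+1}/\tau_i)\vartheta_{i+1}+o(1)$, where $\vartheta_{n+1}=0$. It is positive on the face $\vartheta_i=\eta$ and negative on the face $\vartheta_i=-\eta$. The Poincaré–Miranda theorem gives a solution. Letting $\eta$ tend to zero slowly with $\ell$ gives $\tilde b_i=b_i+o(1)$. The gradient of the convex function $u$ now pushes $\bar\rho$ to $\nu_{\omega,v}$, so $u$ is the Brenier potential. ∎

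Let $\pi_i=\int_{\{y_1<b_i\}}\varrho\,dy\ge c$, and let $\bar y_i$ be the barycenter of $\varrho$ restricted to $\{y_1<b_i\}$. Since the $b_i$ are separated,
$$e_1\cdot(\bar y_{2j-1}-\bar y_{2j})\ge c.\tag{7}$$
Write $f_\omega$ for the affine function $f_{2K}$ associated with $(\omega,0)$. The symbol $\Delta$ denotes the difference between two configurations $(\omega,v)$ and $(\omega',v')$ with the same reference.

**Lemma 3 (Motion of the interfaces).** *Let $S=\sum_{i=1}^n(|\Delta g_i|+|\Delta m_i|)$. Uniformly on $Y$,*
$$\Delta f_0=o(S),\qquad\Delta w_i(y)=\Delta g_i\cdot(y-\bar y_i)+\Delta m_i/\pi_i+o(S).\tag{8}$$
*Moreover, distinct words satisfy*
$$\|f_\omega-f_{\omega'}\|_{L^\infty(Y)}\ge ch.\tag{9}$$

*Proof.* Put $S'=|\Delta f_0|+\sum_i\|\Delta w_i\|_\infty$, and define
$$R_0=\Delta f_0\int_Y\varrho,\qquad R_i=\int_Y\Delta(w_i^+)\varrho-\Delta m_i\quad(1\le i\le n),\qquad R_{n+1}=0.$$
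By (5) and (6),
$$R_0-(R_1+\dots+R_i)+R_{i+1}=o(S'),\qquad0\le i\le n.$$
Subtracting consecutive equations gives $2R_i-R_{i+1}=o(S')$ for $1\le i\le n$. Downward induction, followed by the equation for $i=0$, shows that every $R_i$ is $o(S')$.

Outside a strip of width $o(1)$ around $\{y_1=b_i\}$, we have $\Delta(w_i^+)=\mathbf 1_{\{y_1<b_i\}}\Delta w_i$. Inside the strip, both sides are bounded by $S'$. Since $\Delta w_i$ is affine, we obtain
$$\pi_i\,\Delta w_i(\bar y_i)=\Delta m_i+o(S').$$
This is (8) with $S'$ in place of $S$. It implies $S'\le CS+o(S')$, hence $S'\le CS$, and (8) follows.

For (9), take $v=v'=0$. Let $j$ be the first level at which the words differ, so that $|\Delta\omega_j|\ge1/M$. For $i>2j$,
$$|\Delta g_i|\le C\delta_j/(M\ell)=o(\delta_j|\Delta\omega_j|).$$
Thus (8) gives
$$\Delta f_{2K}(y)=-\delta_j\big[\Delta\xi_j\cdot(y-\bar y_{2j-1})-\Delta\kappa_j\,e_1\cdot(\bar y_{2j-1}-\bar y_{2j})\big]+o(\delta_j|\Delta\omega_j|).$$
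The bracket has gradient $\Delta\xi_j$. By (7), its value at $\bar y_{2j-1}$ has modulus at least $c|\Delta\kappa_j|$. Its supremum norm is therefore at least $c|\Delta\omega_j|$. Since $\delta_j/M\ge h$, (9) follows. ∎

We can now state the main result.

**Theorem 1.** *Let $d\ge1$, $D\ge2$ and $\beta=\min\{3d/2,D\}$.*

*(i) For every $\mathcal R$, $\Lambda$ and $\varepsilon>0$, there is $c>0$ with the following property. For all $k,r\ge1$, every model for the Lipschitz family $\rho_*$ with $k$ charts and total rank $r$ that satisfies Assumptions 1 and 2 has*
$$\int_{\mathcal M}W_2^2\big(\rho_*(\mu),\widehat\rho(\mu)\big)\,d\mu\ \ge\ c\,(kr)^{-\varepsilon}\min\big\{k^{-2/d},\;k^{-2/(3d)}r^{-1/\beta}\big\}.\tag{10}$$
*For $k=1$, the right side is $c\,r^{-1/\beta-\varepsilon}$.*

*(ii) Let $\bar\rho$ be a log-concave reference and $\rho$ any Lipschitz family. Project onto the span of $r$ of its signatures with $\theta$-maximal volume, and use the pushforward decoder. Then*
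$$\sup_{\mu\in\mathcal M}W_2^2\big(\rho(\mu),\widehat\rho(\mu)\big)\le C(d,D,\bar\rho)\,\theta^{-2}r^{-1/\beta}.\tag{11}$$

The proof has three components. First, two variants of a word have signatures that differ essentially on a few thin slabs. Second, a projection of low rank detects such slabs for only a few words. These two facts give (i). Third, a width estimate gives (ii).

**• Signature differences.** Let $\mathcal T=\{h/M,2h/M,\dots,h\}$. For a word $\omega$ and $t\in\mathcal T$, an *$(\omega,t)$-slab* is a set
$$\{(y,z):y\in Y,\ b<y_1<b',\ f(y)<z<f(y)+t'\},$$
where $f$ is affine, $\|f-f_\omega\|_{L^\infty(Y)}\le C_0h$ and $0\le t'\le C_0t$. The constant $C_0$ is fixed by the next lemma. Let $\psi_{\omega,v}$ be the signature of the law of $X_{\omega,v}+h^6Z$.

**Lemma 4.** *Let $\omega$ be a word, let $v\ne v'$ be variants, and put $t=h|v-v'|_\infty\in\mathcal T$. Then*
$$\big\|U(\psi_{\omega,v}-\psi_{\omega,v'})-(0,Ge_D)\big\|=o(\sqrt t),$$
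*where $G$ is a linear combination of at most $n^2$ indicators of $(\omega,t)$-slabs, with coefficients in $[-1,1]$.*

*Proof.* We first remove the smoothing. Let $\tilde T$ be the Brenier map to the law of $X_{\omega,v}+h^6Z$, and let $a_{\iota(x)}$ be the atom nearest to $\tilde T(x)$. Then $|a_\iota-\tilde T|\le h^6$, and $a_\iota$ has law $\nu_{\omega,v}$ under $\bar\rho$. Comparing $\tilde T$ with the coupling $(x,\nabla u(x)+h^6Z)$ gives
$$\int\big(u-u_{\iota(x)}\big)\,d\bar\rho=\int x\cdot(\nabla u-a_\iota)\,d\bar\rho\le Ch^6.$$
The equality holds because $\nabla u$ and $a_\iota$ have the same law, so the constant terms of the affine pieces cancel.

The first integrand is nonnegative. The $z$-slopes of the $u_i$ are $2^{-n}$-separated, so the $u_i$ differ pairwise by at least $h^3$ outside a set of measure $Ch^3$. Markov's inequality gives $\bar\rho\{a_\iota\ne\nabla u\}\le Ch^3$. Hence $\|\tilde T-\nabla u\|_{L^2}^2\le Ch^3=o(t)$, since $t\ge h/M\ge h^{3/2}$. By the Poincaré inequality, it suffices to treat the atomic measures.

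The two atomic measures have the same atoms. By (8), $\Delta f_0$ and the $\Delta w_i$ are constants of size $O(t)$. Moreover, $\Delta f_0=o(t)$, and $\Delta w_i=o(t)$ for $i\le2K$. Writing $u,u'$ for the two potentials, we have $\|u-u'\|_\infty=O(t)$. By (6),
$$\nabla(u-u')=\sum_{i=0}^n(a_i-a_{i+1})\big(\mathbf 1_{\{z>F_i\}}-\mathbf 1_{\{z>F_i'\}}\big).$$
Each difference of indicators is supported on a set of volume $O(t)$. The following contributions are therefore $o(\sqrt t)$ in $L^2$:

- the $y$-components, since those of the $a_i$ are $o(1)$;
- the terms with $i<2K$, since there $\Delta F_i=o(t)$;
- the parts lying over strips of width $o(1)$ around the planes $\{y_1=b_l\}$;
- the remaining part over $\{y_1>b_{2K+1}\}$, where again $\Delta F_i=o(t)$.

What is left are the terms $2K\le i\le n$ over the regions $\{b_{l+1}<y_1<b_l\}$, for $2K<l\le n$ and with $b_{n+1}=-\frac12$. On such a region, away from the strips, exactly $w_1,\dots,w_l$ are positive in both configurations. So $F_i$ and $F_i'$ agree there with affine functions that differ by a constant $O(t)$. These affine functions lie within $Ch$ of $f_\omega$ on $Y$. Indeed, $|w_p|\le Ch$ for $p>2K$, and (8) applied with the zero variant gives $f_{2K}-f_\omega=O(h)$. Each remaining difference of indicators is thus, up to sign and an error $o(\sqrt t)$, the indicator of an $(\omega,t)$-slab. ∎

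**• Words detected by a projection.** For a chart with reference $\bar\rho$ and projection $P$, define
$$A:L^2(\mathbb R^D)\to L^2(\Omega),\qquad AG=PU^*(0,G|_\Omega\,e_D).$$
Then $\|A\|\le C$ and $\operatorname{rank}A\le\operatorname{rank}P$. We say that the chart *$\eta$-detects* the word $\omega$ if $\|A\mathbf 1_\Sigma\|>\eta\sqrt t$ for some $t\in\mathcal T$ and some $(\omega,t)$-slab $\Sigma$. The next lemma uses the familiar almost orthogonality of ridge profiles (compare [13, 16]).

**Lemma 5.** *For each $\eta>0$, a chart $\eta$-detects at most $C_\eta M\operatorname{rank}P$ words.*

*Proof.* Since $|\mathcal T|=M$, it suffices to prove the bound $C_\eta\operatorname{rank}P$ for fixed $t$. For affine $f$, the map
$$G\mapsto G^f,\qquad G^f(y,z)=t^{-1/2}G\big(y,(z-f(y))/t\big),$$
is unitary on $L^2(\mathbb R^D)$. Every $t^{-1/2}\mathbf 1_\Sigma$ equals $G^f$, where $G$ is the indicator of a box in $Y\times[0,C_0]$. These indicators form a compact subset of $L^2$.

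Choose a sufficiently fine finite net for this set, consisting of real Schwartz functions whose Fourier transforms $\hat G(\xi,\zeta)$ have compact support in $\{\zeta\ne0\}$. It now suffices to fix one such $G$ and count the words admitting an affine $\tilde f_\omega$ with
$$\|\tilde f_\omega-f_\omega\|_{L^\infty(Y)}\le C_0h,\qquad\|AG^{\tilde f_\omega}\|>\eta/2.$$

If $f-f'=t(a+p\cdot y)$, Plancherel's theorem gives
$$\langle G^f,G^{f'}\rangle=(2\pi)^{-D}\int\overline{\hat G(\xi,\zeta)}\,\hat G(\xi-\zeta p,\zeta)\,e^{ia\zeta}\,d\xi\,d\zeta.$$
The support condition makes this integral vanish for $|p|>C_\eta$. For the other $p$, two integrations by parts in $\zeta$ bound it by $C_\eta(1+a^2)^{-1}$.

By (9) and $t\le h$, each unit cube of $\mathbb R^D$ contains the coefficient vectors of at most $C$ of the functions $\tilde f_\omega/t$. The Gram matrix of the $G^{\tilde f_\omega}$ therefore has absolute row sums at most $C_\eta$, and so has norm at most $C_\eta$. Consequently,
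$$\sum_\omega\|AG^{\tilde f_\omega}\|^2\le C_\eta\|A\|_{\rm HS}^2\le C_\eta'\operatorname{rank}P.$$
Each summand exceeds $\eta^2/4$, which proves the claim. ∎

**• Widths of the signature set.**

**Lemma 6.** *For a log-concave reference and a Lipschitz family, the set $\mathcal K=\{\mathbf\Psi(\mu):\mu\in\mathcal M\}$ satisfies $d_j(\mathcal K)^2\le C(d,D,\bar\rho)\,j^{-1/\beta}$.*

*Proof.* By Theorem A, $\mathbf\Psi$ is $\frac13$-Hölder from $\mathcal M$ to $L^2(\Omega)$. The span of the signatures on a regular parameter grid gives $d_j(\mathcal K)^2\le Cj^{-2/(3d)}$.

Next, each $\partial_iu$ is nondecreasing in $x_i$ and takes values in $[-\frac12,\frac12]$. The positive semidefinite measure $\nabla^2u$ thus has bounded mass in the interior of $\Omega$, and $\nabla\phi$ is bounded in $L^\infty\cap BV$. Averaging $\nabla\phi$ over $J^D$ congruent cubes gives $L^1$ error at most $C/J$, hence squared $L^2$ error at most $C/J$.

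Project the space of these piecewise constant fields orthogonally onto the closed subspace of gradients. This increases neither its dimension nor the error, so $d_j(\mathcal K)^2\le Cj^{-1/D}$. The lemma follows because $1/\beta=\max\{2/(3d),1/D\}$. ∎

**• Combining the estimates.**

*Proof of Theorem 1.* Part (ii) follows from Lemma 6, Theorem B and the Lipschitz property of the pushforward decoder.

For part (i), fix an integer $K>\max\{4/\rho_{\min},\,2+7/\varepsilon\}$, and set $\eta=2^{-n}/(4\Lambda n^2)$. Given $k$ and $r$, let $L$ be the least power of two with $L^d\ge2k$, and put
$$\Theta=\max\{L^{4/3},r^{1/\beta}\}.$$
Let $\ell_1$ be a large constant, independent of $k$ and $r$. Let $\ell\ge\ell_1$ be minimal with $M^{K-2}\ge\Theta$. The triple $(K,\ell,L)$ is admissible, and $M\le C\Theta^{1/(K-2)}$. We work in the core of this block.

By Lemma 5, at most $C_\eta Mr$ words are $\eta$-detected by some chart. Since $\beta\ge3/2$, we have $r\le M^{\beta K-3}$. By (3), the points $s\in E$ whose word is detected have measure at most $C\ell^{DK}M^{-2}\le1/4$. The remaining points of $E$ form a set $E'$ of measure at least $1/4$.

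Fix $s\in E'$. Among the $L^d$ parameters $\mu_v(s)$, we can form at least $(L^d-k)/2\ge L^d/4$ disjoint pairs, each lying in a single chart. Let $\mu=\mu_v(s)$ and $\mu'=\mu_{v'}(s)$ be such a pair, and put $t=h|v-v'|_\infty$. By (2) and (4),
$$W_2\big(\rho_*(\mu),\rho_*(\mu')\big)\ge\gamma\big(2^{-n}\sqrt t-2h^6\big)=\gamma\big(2^{-n}-o(1)\big)\sqrt t.$$

Dilating a measure by $\gamma$ multiplies its Brenier potential by $\gamma$. The two signatures therefore differ by $\gamma(\psi_{\omega(s),v}-\psi_{\omega(s),v'})$. We have $P=PU^*U$, and $\omega(s)$ is not detected. Lemma 4 and Assumption 2 then give
$$W_2\big(\widehat\rho(\mu),\widehat\rho(\mu')\big)\le\Lambda\gamma\big(n^2\eta+o(1)\big)\sqrt t=\gamma\big(2^{-n-2}+o(1)\big)\sqrt t.$$
By the triangle inequality, the squared errors at $\mu$ and $\mu'$ sum to at least $c\gamma^2t\ge c\gamma^2h/M$.

Sum over the pairs and integrate over $s\in E'$. Each tile has volume $(\lambda/(2L))^d$, so
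$$\int_{\mathcal M}W_2^2(\rho_*,\widehat\rho)\,d\mu\ge c\lambda^d\gamma^2\frac hM\ge c\,\ell^{-3d-6}L^{-2/3}M^{-K-2}\ge cL^{-2/3}M^{-K-3}\ge cL^{-2/3}\Theta^{-1-5/(K-2)}.$$
Finally, $L\le4k^{1/d}$ and $\Theta\le C(kr)^{4/3}$. The choice of $K$ gives $\Theta^{-5/(K-2)}\ge c(kr)^{-\varepsilon}$, and (10) follows. ∎

**Remark 1 (Tangent PCA).** Part (i) also holds when $P_\alpha$ projects the displacements $-\nabla\phi$ in $L^2_{\bar\rho_\alpha}(\Omega;\mathbb R^D)$. The proof is the same, with $AG=P(G|_\Omega\,e_D)$. Affine reduced spaces are covered too, since a shift can be absorbed into the decoder.

**Remark 2 (Learned coefficients).** Suppose that a one-chart model decodes an approximation $\widehat{\mathbf\Psi}(\mu)$ of $P\mathbf\Psi(\mu)$ in the range of $P$, as in [1]. By the triangle inequality, its root-mean-square error on $\rho_*$ is at least
$$c\,r^{-1/(2\beta)-\varepsilon}-\Lambda\|\widehat{\mathbf\Psi}-P\mathbf\Psi\|_{L^2(\mathcal M\times\Omega)}.$$
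The lower bound therefore persists as the discretization and learning errors tend to zero.

## 5 Consequences

### 5.1 Singular values

Let $\sigma_j$ be the singular values of the integral operator whose kernel is the signature map of $\rho_*$.

**Corollary 1.** *For every reference and every $\varepsilon>0$, there is $c>0$ such that $\sum_{j>r}\sigma_j^2\ge c\,r^{-1/\beta-\varepsilon}$ for all $r\ge1$. If the reference is log-concave, then $\sigma_r^2=r^{-1-1/\beta+o(1)}$.*

*Proof.* The tail sum is the mean-squared signature error of the best rank-$r$ projection. It dominates the mean-squared $W_2$ error after pushforward, so (10) gives the first claim.

In the log-concave case, Lemma 6 bounds the tail by $Cr^{-1/\beta}$, whence $\sigma_{2r}^2\le Cr^{-1-1/\beta}$. For $R=\lceil C'r^{1+\beta\varepsilon}\rceil$ with $C'$ large, the two tail bounds give
$$R\sigma_r^2\ge\sum_{r<j\le R}\sigma_j^2\ge\tfrac c2\,r^{-1/\beta-\varepsilon}.$$
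Since $\varepsilon$ is arbitrary, the second claim follows. ∎

For the uniform reference, the quantity $(r+1)^2\sigma_{r+1}^2$ in the estimate of [1] thus grows like $r^{1-1/\beta+o(1)}$ on $\rho_*$. This does not contradict [1]. A Lipschitz signature kernel would have tails $O(r^{-2/\min\{d,D\}})$, so Corollary 1 shows that their regularity hypothesis fails on $\rho_*$ for every reference.

For $d=1$, the Lipschitz curve $\rho_*$ solves a continuity equation whose velocity has $L^2(\rho_*(t))$ norm at most 1 for almost every $t$ [17, Theorem 8.3.1]. With the uniform reference and the best basis, its least-squares root-mean-square error is $r^{-1/3+o(1)}$, already in the plane.

### 5.2 Local references

A lookup table is a model with constant decoders. On a regular parameter grid, it reaches accuracy $e$ with $O(e^{-d})$ charts.

**Corollary 2.** *Let $3d\le2D$, and fix $\mathcal R$, $\Lambda$ and $\varepsilon>0$. There is $c>0$ such that every model for $\rho_*$ satisfying Assumptions 1 and 2, with root-mean-square error at most $e\in(0,1]$, has*
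$$k\ge c\,e^{-d+\varepsilon}\qquad\text{or}\qquad kr\ge c\,e^{-3d+\varepsilon}.$$

*Proof.* We may assume $kr\le e^{-3d}$. Applying (10) with $\varepsilon'$ in place of $\varepsilon$ gives
$$\min\{k^{-2/d},(kr)^{-2/(3d)}\}\le Ce^{2-3d\varepsilon'}.$$
Take $\varepsilon'$ small. ∎

Such a model therefore either has nearly as many charts as the table has entries, or has total rank at least $e^{-2d}$, the square of the table size.

## 6 Conclusion and Discussion

For $W_2$-Lipschitz families and a single log-concave reference, the optimal mean-squared rank exponent of least-squares signature models is $\max\{2/(3d),1/D\}$. Maximal-volume snapshots attain it. No change of basis, continuous positive reference or uniformly Lipschitz decoder improves it. When $d<2D$, the rate can be improved by changing the rule for the coefficients: the span of $r$ grid snapshots always contains a signature that decodes to within $O(r^{-1/d})$ of the target, but least squares need not select it.

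**Limitations and future directions.** The one-chart bounds match only up to a factor $r^\varepsilon$. For many charts, (10) matches table lookup up to $(kr)^\varepsilon$ when its first term is the smaller one, and we do not know whether the full trade-off is sharp. The upper bound assumes $\theta$-maximal volume and makes no claim about a particular swapping algorithm.

The densities of $\rho_*$ are smooth except at one parameter, but they are not uniformly bounded. It remains open whether the same exponent occurs under a uniform density bound, or when the references may degenerate as $r$ grows.
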